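# On the Dimension Needed to Realize Every Graph by a Packing of Congruent Cubes

Claude

*Autonomous unpublished manuscript*

**Abstract** Every graph on $n$ vertices is shown to be the contact graph of a packing of unit cubes in a Euclidean space of dimension $O(n^{1/3})$. The same holds for regular simplices, and for congruent copies of any polytope that has a simple vertex with non-obtuse dihedral angles. The order $n^{1/3}$ is optimal, even for intersection graphs of arbitrary polyhedra in $\mathbb R^d$ defined by $2d$ inequalities each. The construction rests on an embedding theorem: any $n$ polytopes in $\mathbb R^D$, each defined by $m$ inequalities, are up to scale the sections of a cube packing in dimension $O(D+m+\log n)$ by a subspace containing all of its contacts. For almost every graph, a realization by cubes or simplices in dimension $O(n^{1/3})$ has only $O(n^{5/3}\log n)$ pairs whose disjointness is certified by a facet hyperplane.

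**Keywords** Contact graphs · Packings of cubes and simplices · Separating hyperplanes · Sections of polytopes · Sign patterns

## 1 Introduction

Contact graphs are the standard combinatorial record of a packing. Here a *packing* is a finite family of convex bodies with pairwise disjoint interiors, and two members are adjacent in the *contact graph* when they have a point in common. Which graphs occur depends on the dimension and on the shapes allowed. For unrestricted shapes, Tietze's construction of mutually adjacent regions [12] leads to a complete answer (see [4] for a version with polygons):

*Every finite graph is the contact graph of a packing of convex polytopes in $\mathbb R^3$.*

These polytopes differ from one another and become more complicated as the graph grows. Packing problems usually concern a single simple shape, and it is then the dimension that must grow. In the most familiar cases it grows linearly with the number $n$ of vertices. Congruent balls need dimension of order $n$ for almost all graphs [9], and axis-parallel boxes need dimension $\lfloor n/2\rfloor$ for some graphs [10].

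A cube that may rotate in $\mathbb R^d$ has about $d^2/2$ degrees of freedom, which suggests that roughly $d^2$ vertices might be within reach. Up to a logarithmic factor, this is indeed a ceiling if disjoint cubes are always separated by facet hyperplanes (Sect. 3.2). But they need not be. Wright [15] proved that two properly separated $d$-dimensional polyhedra have a separating hyperplane containing a face of dimension at least $\lfloor d/2\rfloor$, and he gave examples in which no larger face will serve. A cube has exponentially many faces of about that dimension, so two cubes can be kept apart in exponentially many ways. We show that this freedom is worth one further factor of $d$.

Say that a $d$-dimensional polytope has a *non-obtuse corner* if some vertex lies in exactly $d$ facets and the dihedral angles between those facets are all at most $\pi/2$. Cubes and regular simplices are examples.

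**Theorem 1** *There are absolute constants $C,c>0$ with the following properties.*

(a) *Let $\mathcal K$ be a $d$-dimensional polytope with a non-obtuse corner, where $d\ge Cn^{1/3}$. Then every graph on $n$ vertices is the contact graph of a packing of congruent copies of $\mathcal K$ in $\mathbb R^d$, in which touching copies share exactly one point.*

(b) *Almost every graph on $n$ vertices is not the intersection graph of polyhedra in $\mathbb R^d$, each defined by at most $2d$ inequalities, for any $d\le cn^{1/3}$.*

"Almost every" refers to a proportion of the labeled graphs that tends to $1$ as $n\to\infty$. The least dimension in which packings of unit cubes realize all $n$-vertex graphs is thus $\Theta(n^{1/3})$, and the same is true for regular simplices. Allowing the bodies to overlap, and replacing them by unrelated parallelepipeds or simplices, saves at most a constant factor.

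The closest earlier work of which we are aware concerns the VC-dimension of polytopes with few vertices [6, 17] and the separation of Boolean points by projections of polytopes [5]. Those papers study which points of a fixed set a single polytope can contain. In Theorem 1, every body must both store adjacencies and be tested by all the others, and the bodies must be congruent and must not overlap. The last two requirements are met by a general embedding result, Theorem 2 below.

Part (a) is proved in Sect. 2. Section 3 proves part (b) and shows that, for almost every graph, a realization by cubes or simplices in dimension $O(n^{1/3})$ depends on separation along faces of large codimension. Section 4 refines the construction to prescribe the dimension of each contact and to exploit a bound on the degrees.

## 2 Proof of Theorem 1(a)

Throughout, $n\ge2$, logarithms are natural unless marked, and inequalities between vectors hold entrywise. The vector of all ones is $\mathbf e$, and $\mathbf e^{(r)}$ is the $r$th unit vector. Polytopes may be empty or lower-dimensional unless a dimension is specified, and $\dim\emptyset=-1$. Put
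$$N=2\lceil 72\log n\rceil .$$

We first construct many cones that meet only at their apex. These cones are used to convert an arbitrary family of polytopes into a packing. It then remains to find polytopes, defined by few inequalities, whose intersections form a given graph.

### 2.1 Cones Meeting Only at Their Apex

The first example in [15] is a pair of orthants that meet only at their apex. We need exponentially many such orthants.

**Lemma 1** *There are orthogonal $N\times N$ matrices $\mathbf M_1,\dots,\mathbf M_n$ such that, whenever $i\ne j$, some vector $\mathbf u$ satisfies $\mathbf M_i^T\mathbf u>\mathbf 0$ and $\mathbf M_j^T\mathbf u<\mathbf 0$. In particular, the orthants $\mathbf M_i\mathbb R^N_+$ meet pairwise only at the origin.*

*Proof* Let $L=N/2$. Choose words $c_1,\dots,c_n\in\{0,1,2\}^L$ independently and uniformly. Independently of these, choose a skew-symmetric $L\times L$ matrix $\mathbf T$ with independent standard normal entries above the diagonal. For $i\neq j$, let $J=\{b: c_i(b)\ne c_j(b)\}$. Call the pair $i,j$ *good* if $J\neq\emptyset$ and some $\boldsymbol\lambda\in\mathbb R^L$ satisfies
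$$\lambda_b>0\quad(b\in J),\qquad \lambda_b=0\ \text{ and }\ (\mathbf T\boldsymbol\lambda)_b>0\quad(b\notin J).\tag{1}$$

We compute the probability of this event by Wendel's argument [14]. Condition on a nonempty $J$. Then (1) consists of $L$ strict homogeneous inequalities in $|J|$ unknowns. It involves only the submatrix of $\mathbf T$ with rows outside $J$ and columns in $J$, whose entries are independent. Almost surely the $L$ bounding hyperplanes are in general position, so by Schläfli's formula they cut $\mathbb R^J$ into $2\sum_{s<|J|}\binom{L-1}{s}$ regions.

Changing the signs of rows and columns preserves the distribution of the submatrix. Hence all $2^L$ ways of orienting the inequalities are equally likely to give a solvable system. The pair therefore fails to be good with probability $\Pr(X\ge|J|)$, where $X$ is independent of $J$ and binomial with parameters $L-1$ and $1/2$. This formula also covers $J=\emptyset$. Since $|J|$ is binomial with parameters $L$ and $2/3$,
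$$\Pr(X\ge |J|)\le \mathbb E\,(3/2)^{X-|J|}=(5/4)^{L-1}(7/9)^L<(35/36)^L\le n^{-2}.$$
We may thus fix the words and $\mathbf T$ so that all pairs are good.

Regard $\mathbb R^N$ as a product of $L$ planes, called blocks. Let $\mathbf R$ be the rotation of the plane through $2\pi/3$, and let $\mathbf G_i$ be block diagonal with blocks $\mathbf R^{c_i(b)}$. Let $\mathbf S$ be the skew-symmetric matrix whose $2\times2$ block in position $(b,b')$ is $T_{bb'}\mathbf e\mathbf e^T$. Define
$$\mathbf M_i=\mathbf G_i\exp(-\varepsilon\mathbf S).$$

Given $i\ne j$, take $\boldsymbol\lambda$ from (1) and let $\mathbf u$ have the blocks $\lambda_b(\mathbf R^{c_i(b)}-\mathbf R^{c_j(b)})\mathbf e$. For $b\notin J$, block $b$ of $\mathbf G_i^T\mathbf u$ vanishes. For $b\in J$, it is $\lambda_b(\mathbf I-\mathbf R^{\pm1})\mathbf e$, whose entries $\lambda_b(3\pm\sqrt3)/2$ are positive and sum to $3\lambda_b$. Consequently, block $b$ of $\mathbf S\mathbf G_i^T\mathbf u$ equals $3(\mathbf T\boldsymbol\lambda)_b\,\mathbf e$, which is positive for $b\notin J$. It follows that
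$$\mathbf M_i^T\mathbf u=\mathbf G_i^T\mathbf u+\varepsilon\,\mathbf S\mathbf G_i^T\mathbf u+O(\varepsilon^2)>\mathbf 0$$
for all small $\varepsilon>0$. Interchanging $i$ and $j$ replaces $\mathbf u$ by $-\mathbf u$, so $\mathbf M_j^T\mathbf u<\mathbf 0$ as well. One value of $\varepsilon$ serves for all of the finitely many pairs. $\square$

The next lemma gives the cones a large lineality space, as in the crossed wedges of the second example in [15].

**Lemma 2** *If $m\ge1$ and $h\ge m+N$, then $\mathbb R^{m+h}$ contains $n$ orthogonal images $\mathcal W_1,\dots,\mathcal W_n$ of the cone $\mathbb R^m\times\mathbb R^h_+$ that meet pairwise only at the origin.*

*Proof* Write $\mathbb R^{m+h}$ as the orthogonal sum of $\mathbb R^N$ and a subspace $\mathcal E$. Since $\dim\mathcal E\ge2m$, there are $m$-dimensional subspaces $\mathcal L_1,\dots,\mathcal L_n$ of $\mathcal E$ that meet pairwise only at the origin.

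For a given $i$, let $\mathbf p_1,\dots,\mathbf p_N\in\mathbb R^N$ be the columns of $\mathbf M_i$, and let $\mathbf q_1,\dots,\mathbf q_{h-N}$ be an orthonormal basis of $\mathcal E\cap\mathcal L_i^\perp$. Define a skew-symmetric map $\mathbf S_i$ by
$$\mathbf S_i\mathbf q_l=\sum_k\mathbf p_k,\qquad \mathbf S_i\mathbf p_k=-\sum_l\mathbf q_l,\qquad \mathbf S_i\mathcal L_i=\{\mathbf 0\}.$$
Let $\mathcal W_i$ be the sum of $\mathcal L_i$ and the cone generated by the $h$ vectors $\exp(\varepsilon\mathbf S_i)\mathbf p_k$ and $\exp(\varepsilon\mathbf S_i)\mathbf q_l$. These vectors are orthonormal and orthogonal to $\mathcal L_i$.

Take the vector $\mathbf u\in\mathbb R^N$ that Lemma 1 provides for $i\ne j$. It is orthogonal to $\mathcal E$, so for small $\varepsilon>0$ we have
$$\mathbf u\cdot\exp(\varepsilon\mathbf S_i)\mathbf p_k=\mathbf u\cdot\mathbf p_k+O(\varepsilon)>0,$$
$$\mathbf u\cdot\exp(\varepsilon\mathbf S_i)\mathbf q_l=\varepsilon\sum_k\mathbf u\cdot\mathbf p_k+O(\varepsilon^2)>0 .$$
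Thus $\mathbf u\cdot\mathbf y\ge0$ on $\mathcal W_i$, with equality only on $\mathcal L_i$. In the same way, $\mathbf u\cdot\mathbf y\le0$ on $\mathcal W_j$, with equality only on $\mathcal L_j$. Hence $\mathcal W_i\cap\mathcal W_j=\mathcal L_i\cap\mathcal L_j=\{\mathbf 0\}$. $\square$

### 2.2 Converting a Family of Polytopes into a Packing

Consider polytopes
$$\mathcal P_i=\{\mathbf z\in\mathbb R^D:\mathbf A_i\mathbf z\le\mathbf a_i\},\qquad i=1,\dots,n,$$
each defined by $m$ inequalities, where $D,m\ge1$. Let $\mathcal K$ be a $d$-dimensional polytope with a non-obtuse corner, and assume that $h=d-D-m$ is at least $m+N$.

Place the corner at the origin. The inward unit normals $\boldsymbol\nu_1,\dots,\boldsymbol\nu_d$ of the facets there form a basis, and their pairwise inner products are nonpositive. The cone
$$\mathcal C=\{\mathbf x:\boldsymbol\nu_l\cdot\mathbf x\ge0\text{ for all }l\}$$
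contains $\mathcal K$ and agrees with it near the origin. Let $\mathcal V$ be the $(D+m)$-dimensional subspace on which the last $h$ of these inequalities hold as equations.

First we show that each $\mathcal P_i$ is isometric to a section of $\mathcal C$ lying in $\mathcal V$. Set
$$\mathcal V_0=\{\mathbf x\in\mathcal V:\boldsymbol\nu_l\cdot\mathbf x=0\text{ for }l\le m\},\qquad\mathcal V_1=\mathcal V\cap\mathcal V_0^\perp .$$
Let $\mathbf U:\mathbb R^D\to\mathcal V_0$ be a linear isometry. The map $\mathbf x\mapsto(\boldsymbol\nu_l\cdot\mathbf x)_{l\le m}$ is an isomorphism from $\mathcal V_1$ onto $\mathbb R^m$; denote its inverse by $\mathbf B$. For a small $\varepsilon>0$ and a point $\mathbf x_0\in\mathcal V_0$, define
$$\iota_i(\mathbf z)=\mathbf x_0+\mathbf U\bigl(\mathbf I-\varepsilon^2\mathbf A_i^T\mathbf B^T\mathbf B\mathbf A_i\bigr)^{1/2}\mathbf z+\varepsilon\mathbf B(\mathbf a_i-\mathbf A_i\mathbf z).$$
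Because $\mathcal V_0\perp\mathcal V_1$, this is an isometric affine map from $\mathbb R^D$ into $\mathcal V$. It satisfies
$$\boldsymbol\nu_l\cdot\iota_i(\mathbf z)=\varepsilon(\mathbf a_i-\mathbf A_i\mathbf z)_l\qquad(l\le m).$$

The $D$ numbers $\boldsymbol\nu_l\cdot\mathbf x_0$ with $m<l\le m+D$ can be chosen freely. Take them so large that the corresponding inequalities of $\mathcal C$ hold on all of the bounded sets $\iota_i(\mathcal P_i)$. Then $\iota_i^{-1}(\mathcal C)=\mathcal P_i$. A sufficiently large dilate $\Lambda\mathcal K\subseteq\mathcal C$ contains every $\iota_i(\mathcal P_i)$, so that
$$\iota_i^{-1}(\Lambda\mathcal K)=\mathcal P_i\qquad(i=1,\dots,n).\tag{2}$$

Next we enclose $\mathcal C$ in a right-angled cone. Let $\mathbf H$ be the matrix whose rows are the last $h$ normals, and let $\boldsymbol\Gamma=\mathbf H\mathbf H^T$. Choose $\mu$ larger than every eigenvalue of $\boldsymbol\Gamma$. Then $\mathbf F=\mathbf I-\boldsymbol\Gamma/\mu$ has eigenvalues in $(0,1)$, and its entries are nonnegative because the corner is non-obtuse. The power series of $(1-x)^{-1/2}$ has positive coefficients, so
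$$\boldsymbol\Gamma^{-1/2}=\mu^{-1/2}(\mathbf I-\mathbf F)^{-1/2}$$
has nonnegative entries. Therefore
$$\Lambda\mathcal K\subseteq\mathcal C\subseteq\mathcal W:=\{\mathbf x:\boldsymbol\Gamma^{-1/2}\mathbf H\mathbf x\ge\mathbf 0\}.\tag{3}$$
The rows of $\boldsymbol\Gamma^{-1/2}\mathbf H$ form an orthonormal basis of $\mathcal V^\perp$. Thus $\mathcal W$ is the sum of $\mathcal V$ and an orthant of $\mathcal V^\perp$.

Finally, write $\mathbb R^d=\mathbb R^D\times\mathbb R^{m+h}$ and take the cones $\mathcal W_i$ of Lemma 2. There is an isometry $\Phi_i$ of $\mathbb R^d$ with the following three properties:

- It sends $\iota_i(\mathbf z)$ to $(\mathbf z,\mathbf 0)$ for every $\mathbf z$.
- Its linear part sends the $m$-dimensional space of directions in $\mathcal V$ orthogonal to $\iota_i(\mathbb R^D)$ onto the lineality space of $\mathcal W_i$.
- Its linear part sends the rows of $\boldsymbol\Gamma^{-1/2}\mathbf H$ to the $h$ orthonormal generators of $\mathcal W_i$.

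Since $\mathcal W$ is invariant under translations from $\mathcal V$, we have $\Phi_i(\mathcal W)=\mathbb R^D\times\mathcal W_i$. By (3), any two of the bodies $\Phi_i(\Lambda\mathcal K)$ can meet only within $\mathbb R^D\times\{\mathbf 0\}$. By (2), the $i$th body meets this subspace in $\mathcal P_i\times\{\mathbf 0\}$. Rescaling by $\rho=1/\Lambda$ gives the following theorem.

**Theorem 2** *Let $\mathcal P_1,\dots,\mathcal P_n\subset\mathbb R^D$ be polytopes, each defined by at most $m$ linear inequalities. Let $\mathcal K$ be a $d$-dimensional polytope with a non-obtuse corner, where*
$$d\ge D+2m+2\lceil72\log n\rceil .$$
*Identify $\mathbb R^D$ with a coordinate subspace of $\mathbb R^d$. Then there are $\rho>0$ and congruent copies $\mathcal K_1,\dots,\mathcal K_n$ of $\mathcal K$ such that*
$$\mathcal K_i\cap\mathbb R^D=\rho\mathcal P_i,\qquad \mathcal K_i\cap\mathcal K_j=\rho(\mathcal P_i\cap\mathcal P_j)\quad(i\ne j).$$
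*In particular, the copies form a packing.*

For cubes, none of the three terms in this bound can be improved in order of magnitude. Certainly $d\ge D$, a section of a cube has at most $2d$ facets, and at most $2^d$ cubes of a packing can share a point.

### 2.3 Polytopes with Prescribed Intersections

Let $f$ map a set $X$ of $0/1$ vectors to $0/1$ vectors. A *program* for $f$ is a system of weak linear inequalities in an input $\mathbf x$ and auxiliary variables $\mathbf w$ with the following property: for each $\mathbf x\in X$ there is exactly one solution $\mathbf w$, and a designated subvector of it equals $f(\mathbf x)$. The *size* of a program is its total number of variables and inequalities.

Programs can be composed, and their sizes add. Negation has the program $w=1-x$, and conjunction has the program
$$0\le w,\qquad w\le x_1,\qquad w\le x_2,\qquad x_1+x_2-1\le w .$$
Hence a Boolean circuit with $s$ inputs and gates has a program of size $O(s)$, as is well known [13]. The next lemma shows that a program can hold far more information than a circuit of the same size.

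**Lemma 3** *For any $q\times q$ array of words $\boldsymbol\omega^{rc}\in\{0,1\}^p$, the function $(\mathbf e^{(r)},\mathbf e^{(c)})\mapsto\boldsymbol\omega^{rc}$ has a program of size $O(p+q)$.*

*Proof* In the variables $\mathbf g=(g_0,\dots,g_p)$ and $\boldsymbol\beta=(\beta_1,\dots,\beta_p)$, impose
$$0\le\beta_k\le1,\qquad g_k+\beta_k\le3g_{k-1},\qquad g_k+1-\beta_k\le3-3g_{k-1}\tag{4}$$
for $k=1,\dots,p$, and put
$$\varphi(\mathbf g)=\Bigl(g_0,\ \sum_{k=1}^p9^{-k}g_k\Bigr)\in\mathbb R^2 .$$
For a word $\boldsymbol\omega\in\{0,1\}^p$, define $\boldsymbol\gamma\in[0,1]^{p+1}$ by $\gamma_p=0$ and
$$\gamma_{k-1}=\begin{cases}\gamma_k/3&\text{if }\omega_k=0,\\ 1-\gamma_k/3&\text{if }\omega_k=1.\end{cases}$$
Substitution shows that $(\boldsymbol\gamma,\boldsymbol\omega)$ solves (4). We claim that it is the only solution with $\varphi(\mathbf g)=\varphi(\boldsymbol\gamma)$.

Let $(\mathbf g,\boldsymbol\beta)$ be such a solution. The function $\tau(x)=\min\{3x,3-3x\}$ has Lipschitz constant $3$, and $\gamma_k=\tau(\gamma_{k-1})$. By (4), the numbers $s_k=\tau(g_{k-1})-g_k$ are nonnegative. Writing $E_k=|g_k-\gamma_k|$, we have $E_0=0$ and
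$$E_k\le3E_{k-1}+s_k,\qquad g_k-\gamma_k\le3E_{k-1}-s_k .$$
Multiply by $9^{-k}$ and sum over $k\ge 1$. With $E=\sum9^{-k}E_k$ and $S=\sum9^{-k}s_k$, the results are
$$E\le E/3+S,\qquad 0\le E/3-S .$$
Adding these gives $E=0$, so $\mathbf g=\boldsymbol\gamma$. Now (4) forces $\beta_k\le0$ when $\omega_k=0$ and $\beta_k\ge1$ when $\omega_k=1$. This proves the claim.

Let $\mathbf z^{rc}\in[0,1]^2$ be the point $\varphi(\boldsymbol\gamma)$ belonging to the word $\boldsymbol\omega^{rc}$. For the input $(\mathbf x,\mathbf y)\in\mathbb R^q\times\mathbb R^q$, add to (4) the $4q$ linear inequalities
$$\Bigl\|\varphi(\mathbf g)-\sum_{c'}y_{c'}\mathbf z^{r'c'}\Bigr\|_\infty\le1-x_{r'}\qquad(r'=1,\dots,q).$$
Suppose that $(\mathbf x,\mathbf y)=(\mathbf e^{(r)},\mathbf e^{(c)})$. The condition with $r'=r$ says that $\varphi(\mathbf g)=\mathbf z^{rc}$, and the others then hold automatically. By the claim, the solution is unique and has $\boldsymbol\beta=\boldsymbol\omega^{rc}$. $\square$

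We now arrange for two polytopes to run their programs on each other's labels.

**Lemma 4** *Let $\delta_{ij}=\delta_{ji}\in\{-1,0,\dots,k\}$ for $i\ne j$, and let $\mathbf b_1,\dots,\mathbf b_n\in\{0,1\}^s$ be distinct labels. Suppose that for each $i$ there is a program of size at most $\sigma$ that sends each $\mathbf b_j$, $j\neq i$, to the bits $\theta_0,\dots,\theta_k$, where $\theta_l=1$ exactly when $\delta_{ij}\ge l$. Then there are polytopes $\mathcal P_1,\dots,\mathcal P_n$ in a space of dimension $O(\sigma+k)$, each defined by $O(\sigma+k)$ inequalities, with $\dim(\mathcal P_i\cap\mathcal P_j)=\delta_{ij}$.*

*Proof* By adding variables that are fixed at zero, we may assume that all the programs have the same number $s'$ of auxiliary variables. Put $\alpha_{i0}=2i$ and $\alpha_{il}=2i+b_{il}$ for $1\le l\le s$. Then $\alpha_{il}\ne\alpha_{jl}$ for all $l$ whenever $i\ne j$. We use coordinates
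$$(\boldsymbol\xi,\boldsymbol\eta,\mathbf v,\mathbf v',\mathbf u)\in\mathbb R^{s+1}\times\mathbb R^{s+1}\times\mathbb R^{s'}\times\mathbb R^{s'}\times\mathbb R^k .$$
Define $\mathcal P_i$ by three groups of linear conditions:

1. $\eta_l=\alpha_{il}\xi_l-\alpha_{il}^2$ for $l=0,\dots,s$.
2. The $i$th program is satisfied by the input $x_l=(\xi_l-\alpha_{il})-(\xi_0-\alpha_{i0})$, $1\le l\le s$, and the auxiliary vector $\mathbf w=\mathbf v+i\mathbf v'$.
3. The output entries of this $\mathbf w$ satisfy $\theta_0=1$ and $0\le u_l\le\theta_l$ for $l=1,\dots,k$.

Let $i\ne j$. The first groups for $\mathcal P_i$ and $\mathcal P_j$ hold together exactly when $\xi_l=\alpha_{il}+\alpha_{jl}$ and $\eta_l=\alpha_{il}\alpha_{jl}$ for all $l$. In that case the $i$th program receives the input $\mathbf b_j$, and the $j$th receives $\mathbf b_i$.

The second groups then prescribe unique values for $\mathbf v+i\mathbf v'$ and $\mathbf v+j\mathbf v'$. Exactly one pair $(\mathbf v,\mathbf v')$ attains these values. The third groups are inconsistent if $\delta_{ij}=-1$, and otherwise they let $\mathbf u$ range over a cube of dimension $\delta_{ij}$.

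All of the pairwise intersections are therefore bounded and have the required dimensions. To make each $\mathcal P_i$ bounded, intersect it with one large simplex containing all these intersections. $\square$

To finish the proof of Theorem 1(a), let a graph on $n$ vertices be given and put $q=\lceil n^{1/3}\rceil$. Assign distinct triples $(r,c,b)\in\{1,\dots,q\}^3$ to the vertices, and use $(\mathbf e^{(r)},\mathbf e^{(c)},\mathbf e^{(b)})$ as the label.

For the vertex $i$, let bit $b$ of the word $\boldsymbol\omega^{rc}\in\{0,1\}^q$ equal $1$ exactly when $(r,c,b)$ is assigned to a neighbor of $i$. Lemma 3 retrieves this word, and a circuit with $O(q)$ gates selects bit $b$. Lemma 4 therefore applies with $k=0$ and $\sigma=O(q)$. It yields polytopes that meet in one point for adjacent vertices and are disjoint otherwise. Since $\log n=O(q)$, Theorem 2 converts them into the required packing in every dimension $d\ge Cn^{1/3}$.

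The ingredients of Lemma 3 have a long history. System (4) is a variant of the deformed cubes and folding constructions that have exponentially large planar shadows [1, 3], and the weighted sum of tent maps is modeled on [16]. Extracting many bits from one real parameter is a standard device in VC-dimension bounds [2], and a two-index table appears in [5]. In effect, Lemma 3 gives a cubic lower bound for the VC-dimension of projections of polytopes with $O(q)$ facets. The corresponding question for polytopes with few vertices was left open in [6] and is the subject of the recent preprint [17]. We claim no priority for that consequence, and have given a proof because we need the unique solvability.

## 3 Counting Arguments Showing Optimality of the Bound

We use the following form of the sign-pattern theorem [7, Theorem 6.2.1]: a list of $s\ge1$ real polynomials of degree at most $\kappa\ge1$ in $M\ge2$ variables has at most
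$$(50\kappa s)^M\tag{5}$$
sign patterns in $\{-,0,+\}^s$. Its use for counting intersection graphs is standard; see [8], and [6] for a similar count of minors.

### 3.1 The Number of Intersection Patterns

**Lemma 5** *Families of $n$ polyhedra in $\mathbb R^d$, each defined by at most $2d$ inequalities, give rise to at most $2^{O(nd^2(d+\log n))}$ different arrays $(\dim(\mathcal P_i\cap\mathcal P_j))_{i<j}$.*

*Proof* The dimension of $\{\mathbf z:\mathbf A\mathbf z\le\mathbf a\}$ is determined by the signs of the minors of $[\mathbf A\ \mathbf a]$. To see this, recall two forms of Farkas' lemma [11]. The system is inconsistent exactly when some $\mathbf y\ge\mathbf 0$ has $\mathbf A^T\mathbf y=\mathbf 0$ and $\mathbf a\cdot\mathbf y<0$. In a consistent system, inequality $l$ is an implicit equation exactly when some $\mathbf y\ge\mathbf 0$ with $y_l>0$ has $\mathbf A^T\mathbf y=\mathbf 0$ and $\mathbf a\cdot\mathbf y=0$.

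In both cases $\mathbf y$ may be taken to be a minimal linear dependence among the rows of $\mathbf A$. By Cramer's rule, the signs of its entries and of $\mathbf a\cdot\mathbf y$ can then be read from the minors. The minors also give the rank of the implicit equations, and hence the dimension.

The family is described by $2nd(d+1)$ real parameters. Each pair contributes a $4d\times(d+1)$ matrix, which has at most $2^{5d+1}$ minors, all of degree at most $d+1$. Now apply (5). $\square$

Sum this bound over all $d\le cn^{1/3}$. For small $c$ and large $n$, the total is at most $2^{n^2/4}$, a vanishing proportion of the $2^{\binom n2}$ labeled graphs. This proves Theorem 1(b).

The count is itself sharp in order. For large $n$ and $\log n\le d\le n^{1/3}$, divide the vertices into groups of size about $(d/C)^3$. Realize an arbitrary graph on each group by Theorem 1(a), and move the resulting packings apart. Together with Lemma 5, this shows that packings of $n$ unit cubes in $\mathbb R^d$ have $2^{\Theta(nd^3)}$ labeled contact graphs in this range.

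### 3.2 The Dimension of the Exposed Faces

Call two $d$-dimensional polytopes in $\mathbb R^d$ *$t$-separated* if some hyperplane supports one of them in a face of dimension at least $d-t$ and has the other in the opposite open halfspace. The case $t=1$ is separation by a facet hyperplane. The argument of [15] shows that disjoint polytopes are always $\lceil d/2\rceil$-separated. The following result limits how often a much smaller $t$ can suffice.

**Theorem 3** *There is an absolute constant $C$ such that almost every graph $G$ on $n$ vertices has the following property. Whenever $G$ is the intersection graph of $d$-dimensional parallelepipeds and simplices in $\mathbb R^d$, and $1\le t\le d$, the number of $t$-separated pairs is at most*
$$Cnd^2\bigl(t\log(ed/t)+\log n\bigr).$$

*Proof* Fix $d$ and $t$. Describe each body $\mathcal B_i$ in two ways: by its facet inequalities, padded to $2d$ in number, and as an affine image of $[-1,1]^d$ cut by one halfspace. Treat all the coefficients in these descriptions as independent parameters. There are $O(nd^2)$ of them.

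Let $H$ be the graph that joins $i$ and $j$ when some $t$ of the inequalities of one body have no common solution in the other. Then $H$ shares no edge with $G$.

The bodies are simple, so a face of dimension at least $d-t$ lies in at most $t$ facets. A supporting inequality that is tight on such a face is a nonnegative combination of the inequalities of those facets. Thus every $t$-separated pair is an edge of $H$.

We now count the possible graphs $H$. An ordered pair of bodies and a choice of $t$ inequalities lead to a system
$$\mathbf B\boldsymbol\lambda\le\mathbf c,\qquad\boldsymbol\lambda\in[-1,1]^d,$$
in which $\mathbf B$ has $r=t+1$ rows. The entries of $\mathbf B$ and $\mathbf c$ are polynomials of degree at most $2$ in the parameters. By strong separation, this system is inconsistent exactly when
$$\psi(\mathbf y)=\mathbf y\cdot\mathbf c+\sum_{k=1}^d|\mathbf y\cdot\mathbf B_k|$$
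is negative for some $\mathbf y\in\mathbb R^r_+$, where $\mathbf B_k$ is the $k$th column.

The hyperplanes $\mathbf y\cdot\mathbf B_k=0$ cut $\mathbb R^r_+$ into pointed cones on which $\psi$ is linear, so it suffices to test their extreme rays. Each such ray is spanned by one of the vectors $\pm\mathbf y_J$, where $J$ is a set of $r-1$ columns of $[\mathbf I\ \mathbf B]$ and $\mathbf y_J$ is its vector of cofactors.

Apply (5) in two stages. First fix the signs of the $r\times r$ minors of all the matrices $[\mathbf I\ \mathbf B]$. These determine which vectors $\pm\mathbf y_J$ are nonnegative, as well as the signs of all the products $\mathbf y_J\cdot\mathbf B_k$. Each value $\psi(\pm\mathbf y_J)$ is now given by a fixed polynomial. The signs of these polynomials, fixed in the second stage, determine $H$. Each stage involves at most
$$2n^2\binom{2d}{t}\binom{d+r+1}{r}\le n^2(ed/t)^{O(t)}$$
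polynomials of degree at most $2r$. Hence there are at most $2^Z$ possible graphs $H$, where
$$Z=C_0nd^2\bigl(t\log(ed/t)+\log n\bigr)$$
for an absolute constant $C_0\ge1$.

Choose $G$ uniformly at random. A fixed graph with more than $2Z$ edges shares no edge with $G$ with probability less than $2^{-2Z}$. The assertion with $C=2C_0$ therefore fails for the given $d$ and $t$ with probability at most $2^{-Z}\le2^{-nd^2}$. Finally, $\sum_{d\ge1}d\,2^{-nd^2}\to0$. $\square$

Almost every graph has $(\frac14+o(1))n^2$ nonadjacent pairs. For such a graph, a realization by cubes or simplices in which all disjoint pairs are separated by facet hyperplanes requires $d=\Omega(\sqrt{n/\log n})$.

In dimension $d=O(n^{1/3})$, only $O(n^{5/3}\log n)$ pairs can be separated in that way. Moreover, for each $\eta>0$ there is an $\varepsilon>0$, depending also on the constant in the bound on $d$, such that for large $n$ at most $\eta n^2$ pairs are $\lfloor\varepsilon d\rfloor$-separated. Separation along faces of codimension proportional to $d$, which [15] exhibits for particular pairs, is thus forced on most disjoint pairs of these packings. We do not know whether Theorem 3 is sharp when $t$ is much smaller than $d$.

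## 4 Refining the Construction

Lemma 4 accepts any program, so the construction can be adapted to other data. We give two refinements. In both, $\mathcal K$ is a $d$-dimensional polytope with a non-obtuse corner, and $C,c>0$ are absolute constants.

### 4.1 Prescribing the Dimension of Every Contact

**Theorem 4** *Let $k\ge0$ be an integer and put $d_0=(n\log(k+2))^{1/3}+k$. If $d\ge Cd_0$, then for every symmetric array $\delta_{ij}\in\{-1,0,\dots,k\}$, $i\ne j$, there is a packing of congruent copies $\mathcal K_1,\dots,\mathcal K_n$ of $\mathcal K$ with $\dim(\mathcal K_i\cap\mathcal K_j)=\delta_{ij}$. Conversely, if every such array is realized in $\mathbb R^d$ by polyhedra defined by at most $2d$ inequalities each, then $d\ge cd_0$.*

*Proof* Put $\ell=\lceil\log_2(k+2)\rceil$, $q=\lceil(n\ell)^{1/3}\rceil$ and $s=\lceil n/q^2\rceil$. Label the indices as in Sect. 2.3, using distinct triples $(r,c,b)$ with $r,c\le q$ and $b\le s$.

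For the index $i$, let $\boldsymbol\omega^{rc}$ consist of $s$ records of $\ell$ bits each. Record $b$ holds $\delta_{ij}+1$ in binary if $(r,c,b)$ is the triple of some $j\ne i$, and holds zero otherwise. The word length is $s\ell\le q+\ell$.

After Lemma 3 has retrieved the word, $O(s\ell)$ gates select record $b$. A binary decoder followed by a chain of disjunctions produces $\theta_0,\dots,\theta_k$ with $O(2^\ell)=O(k+1)$ further gates. Lemma 4 and Theorem 2 now give the packing.

For the converse, clearly $d\ge\max\{1,k\}$, which suffices when $n$ is bounded. There are $(k+2)^{\binom n2}$ arrays, so Lemma 5 gives
$$n\log(k+2)=O\bigl(d^2(d+\log n)\bigr).$$
For large $n$ this forces $d\ge\log n$, and then $d^3=\Omega(n\log(k+2))$. $\square$

### 4.2 Graphs of Bounded Degree

**Theorem 5** *Let $1\le\Delta<n$. If*
$$d\ge C\bigl((\Delta\log n)^{1/3}+\log^2n\bigr),$$
*then every graph with $n$ vertices and maximum degree at most $\Delta$ is the contact graph of a packing of congruent copies of $\mathcal K$. For fixed $\varepsilon>0$, large $n$ and $\log^5n\le\Delta\le n^{1-\varepsilon}$, the least dimension in which packings of unit cubes realize all such graphs is $\Theta_\varepsilon((\Delta\log n)^{1/3})$. The same holds for regular simplices.*

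*Proof* Put $q=\lceil(\Delta\log n)^{1/3}\rceil$, and assign the vertices independently to uniformly random cells $(r,c)$ of a $q\times q$ array. Let
$$R=\bigl\lceil6\Delta/q^2+\log_2(2nq^2)\bigr\rceil .$$
By Chernoff's bound, a given vertex has at least $R$ neighbors in a given cell with probability at most $2^{-R}$. We may therefore fix an assignment in which this never happens.

Label the vertex $j\in\{1,\dots,n\}$ by $\mathbf e^{(r)}$, $\mathbf e^{(c)}$ and the binary expansion of $j$ in $\ell=\lceil\log_2(n+1)\rceil$ bits. For the vertex $i$, let $\boldsymbol\omega^{rc}$ list the neighbors of $i$ in the cell $(r,c)$, padded with zeros to $R$ records. Its length is $R\ell=O(q+\log^2n)$. A circuit with $O(R\ell)$ gates decides whether $j$ occurs in the list. Lemmas 3 and 4 and Theorem 2 give the first assertion.

For the lower bound, put $g=\lfloor n/(2\Delta)\rfloor$. Form $\Delta$ left groups and $\Delta$ right groups of $g$ vertices each, and place a perfect matching between every left group and every right group. When $\Delta\le n^{1-\varepsilon}$ and $n$ is large, this produces
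$$(g!)^{\Delta^2}=2^{\Omega(\varepsilon n\Delta\log n)}$$
graphs of maximum degree $\Delta$. Lemma 5 yields $d^2(d+\log n)=\Omega(\varepsilon\Delta\log n)$. If also $\Delta\ge\log^5n$, then $d\ge\log n$ for large $n$, and so $d=\Omega_\varepsilon((\Delta\log n)^{1/3})$. In this range the term $\log^2n$ in the upper bound is absorbed, and the two bounds agree. $\square$
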